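# A Sum Rule for the Oracle Complexity of Stochastic Variational Inequalities with Separable Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational inequalities whose operator is a sum of terms, each with its own oracle. For several particular kinds of terms, tailored algorithms solve the sum at roughly the cost of solving the terms separately. We prove that this is a general law. Suppose that term $i$ alone can be solved over convex sets with $N_i$ oracle calls, and that its class is closed under products, as the usual dimension-free first-order classes are. Then the sum can be solved with at most $N_i$ calls to oracle $i$, for all $i$ at once. The oracles may be stochastic, and the given algorithms are arbitrary apart from robustness conditions on their projections and arithmetic. The budgets are preserved exactly, and the mean-square errors at worst add. When the given algorithms have fixed coefficients, we merge them into one single-loop method that loses no accuracy either. Applications include separate sample complexities for stochastic and finite-sum problems.

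## 1 Introduction

A variational inequality (VI) with separable structure asks for a point $z^*$ of a Euclidean space $\mathcal E$ such that

$$0\in A_1(z^*)+\dots+A_m(z^*)+\mathcal B(z^*). \tag{1}$$

Each term $A_i$ is accessed through its own oracle. The operator $\mathcal B$ is known and maximal monotone, for example a normal cone or the subdifferential of a convex regularizer $J$.

Yuan et al. [2023] treat the case $A_1=\nabla\mathcal F$, $A_2=\mathcal H$, where $\mathcal F$ is $L$-smooth and $\mu$-strongly convex and $\mathcal H$ is monotone and $M$-Lipschitz. Their accelerated gradient-extragradient (AG-EG) algorithm reaches distance $\varepsilon$ in

$$\mathcal O\Big(\Big(\sqrt{\tfrac L\mu}+\tfrac M\mu\Big)\log\tfrac1\varepsilon+\tfrac{\sigma^2}{\mu^2\varepsilon^2}\Big) \tag{2}$$

iterations, where $\sigma^2$ bounds the noise variance. This is optimal because each summand of (2) is already necessary for one term alone.

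The literature on sliding shows the same pattern for other combinations of terms, and counts the calls to each oracle separately. Each combination has needed its own algorithm and analysis. The generic alternative, nesting one solver inside another, multiplies their costs. We ask:

*Can a sum always be solved with the oracle budgets that its terms need on their own?*

We show that it can, under one structural assumption on the classes. Earlier work is reviewed in Appendix B.

### 1.1 Main Contributions

The relevant cost of a single term is the cost of solving it over an arbitrary convex set accessed by projections. Our general results assume no particular smoothness, noise model or type of oracle.

1. **Arbitrary methods.** Finite-precision methods for the terms, with budgets $N_i$ and errors $\varepsilon_i$, yield an algorithm for (1) with the same budgets and any error above $(\sum_i\varepsilon_i^2)^{1/2}$. For deterministic methods and oracles, this improves to $\max_i\varepsilon_i$ [§2.4, Theorem 2.8].
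2. **Linear methods.** Methods with fixed coefficients can be run side by side, unchanged, while a scheduler answers their projection requests. The merged method has the same budgets and error $\max_i\varepsilon_i$ [§2.3, Theorem 2.6]. For gap functions, including objective values, the errors add [§2.5, Theorem 2.10].

For specific problems, the scheduler gives the following.

**Stochastic separable VIs.** The bound (2) splits between the two oracles, and each oracle pays only for its own noise [§3.1].

**Finite sums.** Variance reduction for one term can be combined with optimal call counts for the others in every parameter regime. This removes a restriction of Ivanova et al. [2020] and improves their bound by a polynomial factor [§3.2].

**Organization.** Section 2 states the model and the general theorems, Section 3 applies them, and Section 4 concludes. All proofs are in the appendices.

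**Notation.** Spaces are finite-dimensional and Euclidean, all rules are measurable, and methods start at the origin. We write $P_C$ for the projection onto $C$ and $N_C$ for its normal cone.

## 2 The Sum Rule

### 2.1 Setting and Assumptions

**Definition 2.1 (Instance).** An *instance* consists of a space $\mathcal E$, an oracle $O$, and two hidden vectors $z^*,u^*\in\mathcal E$. A *class* is a nonempty collection of instances whose oracles share a format. A query is a label from a finite set together with a fixed number of vectors. An answer is a fixed number of vectors and scalars, and may depend on a random seed drawn afresh at each call.

One should think of $O$ as an oracle for an operator $A$, and of $u^*\in A(z^*)$ as its value at the solution. A *problem* for the classes $\mathcal C_1,\dots,\mathcal C_m$ consists of instances $(\mathcal E,O_i,z^*,u_i^*)\in\mathcal C_i$ with common $\mathcal E$ and $z^*$ such that $-\sum_iu_i^*\in\mathcal B(z^*)$.

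The *product* of $n$ instances lives on $\mathcal E_1\times\dots\times\mathcal E_n$ with the inner product $\langle X,Y\rangle=\frac1n\sum_j\langle X_j,Y_j\rangle$. Its hidden vectors are $(z_j^*)_j$ and $(u_j^*)_j$. Its oracle acts block by block with a common label and independent seeds, and it averages scalar answers.

**Assumption 2.2 (Closure under products).** Each class contains all finite products of its instances.

The classes of Yuan et al. [2023] satisfy this assumption. Appendix A lists others and shows that the assumption cannot be dropped.

A *method* is a possibly randomized procedure, defined on every space, that makes at most $N$ oracle calls and $K$ projection requests and then outputs $\hat z$. The bounds $N$ and $K$ hold for every space and all answers. Let $x_t$ be the $t$-th request and $z_t$ the reply. For $s,t\in\{*,1,\dots,K\}$, put

$$v_t=x_t-z_t\ \ (t\ne *),\qquad z_*=z^*,\qquad v_*=-u^*,\qquad g_{ts}=\langle v_t,z_t-z_s\rangle .$$

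The replies are *$\delta$-consistent* if every $g_{ts}\ge-\delta$. For $\delta=0$, this says that some closed convex set $C$ has $z_t=P_Cx_t$ for all $t$ and $-u^*\in N_C(z^*)$. In other words, the method is solving the VI of one term over $C$.

A *reply rule* may use the instance, the past of the run and its own randomness. It may not use future seeds or coins.

**Definition 2.3 ($\varepsilon$-accurate method).** A method is *$\varepsilon$-accurate* on a class if, for some $\delta>0$, it satisfies $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ on every instance and under every reply rule that is almost surely $\delta$-consistent.

The tolerance $\delta$ may be arbitrarily small and does not enter our bounds. When the run is random, the set $C$ may depend on the run. A convergence proof that uses projections only through the inequalities $g_{ts}\ge0$ covers this case.

### 2.2 Timed Methods and the Merging Algorithm

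We first describe a form in which methods can be added directly.

**Definition 2.4 (Timed method).** A *timed method* has finitely many steps, with deterministic stiffnesses $\kappa_t>0$ and durations $d_t>0$, where $\sum_td_t=1$. In step $t$ it posts an anchor $w_t$ and receives a reply $Z_t$. Between steps it may call its oracle. Its anchors are square-integrable whenever the replies are. Its *work* is

$$W=\sum_td_t\,\langle\kappa_t(w_t-Z_t)+u^*,\,Z_t-z^*\rangle .$$

It is *$\varepsilon$-certified with weight $\omega>0$* if, on every instance and for every square-integrable reply rule,

$$\mathbb E W\le\omega\big(\varepsilon^2-\mathbb E\|\hat z-z^*\|^2\big). \tag{3}$$

No consistency is required in (3), so the replies may be chosen to suit the other terms.

---

**Algorithm 1** Merging of timed methods

**Require:** timed methods $1,\dots,m$ with weights $\omega_i$, and the resolvent of $\mathcal B$.

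1. Lay the steps of each method end to end on $[0,1]$. Let $0=\tau_0<\dots<\tau_S=1$ be all the endpoints. Run each method until it posts its first anchor.
2. **For** $s=1,\dots,S$:
   - Let $(\kappa^i,w^i)$ be the current stiffness and anchor of method $i$, and let $\kappa=\sum_i\kappa^i$. On $(\tau_{s-1},\tau_s]$, set
   $$Z(\tau)=(I+\mathcal B/\kappa)^{-1}\Big(\sum_i\kappa^iw^i/\kappa\Big).$$
   - To each method whose step ends at $\tau_s$, reply with the average of $Z(\cdot)$ over that step. Run it until it posts its next anchor or outputs $\hat z_i$.

**Output:** $\hat z=\sum_i\omega_i\hat z_i/\sum_i\omega_i$.

---

**Proposition 2.5 (Merging).** *If timed method $i$ is $\varepsilon_i$-certified on $\mathcal C_i$ for each $i$, then Algorithm 1 satisfies $\mathbb E\|\hat z-z^*\|^2\le\max_i\varepsilon_i^2$ on every problem.*

The proof is in §C.2.

### 2.3 Merging Linear Methods

A method is *linear* if its order of operations and its labels are fixed, and each query, request and output is a fixed linear combination of earlier vector answers and replies. The coefficients do not depend on the space. Projected gradient, extragradient, Halpern iteration, Nesterov's method and AG-EG with scheduled restarts are all linear.

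For results about linear methods we assume $\mathbb E\|O(x)\|^2\le c(1+\|x\|^2)$ for the vector answers, where $c$ may depend on the instance. This only ensures integrability.

**Theorem 2.6 (Sum rule, linear methods).** *Suppose Assumption 2.2 holds. Let $\mathcal C_i$ have an $\varepsilon_i$-accurate linear method with $N_i$ oracle calls and $K_i$ requests. Then there is a method with fixed coefficients that makes at most $N_i$ calls to $O_i$ for each $i$, evaluates at most $\sum_iK_i$ resolvents of $\mathcal B$, and satisfies*

$$\mathbb E\|\hat z-z^*\|^2\le\max_i\varepsilon_i^2$$

*for every maximal monotone $\mathcal B$ and every problem.*

The proof, in §C.3, converts every accurate linear method into a certified timed method. The conversion applies Gaussian elimination to the multipliers of the inequalities $g_{ts}\ge0$. We prove that suitable multipliers always exist. In practice they can be read from the method's convergence proof.

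For deterministic Lipschitz oracles, an ordinary convergence theorem supplies the hypothesis.

**Proposition 2.7.** *Consider a family of continuous $\mu$-strongly monotone operators, $\mu>0$, whose deterministic oracles share a Lipschitz constant. Suppose that a linear method with exact projections satisfies $\|\hat z-z_C\|\le\rho\|z_C\|$ for every operator and nonempty closed convex $C$, where $z_C$ solves the VI over $C$. Then it is $\varepsilon$-accurate, for every $\varepsilon>\rho R$, on the instances with $u^*=A(z^*)$ and $\|z^*\|\le R$.*

The proof is in §D.4. Sharp constants, such as those obtained by Upadhyaya et al. [2026], therefore survive merging. Even $m=1$ has content: a linear method for constrained problems extends to all maximal monotone $\mathcal B$ at the same rate.

### 2.4 Merging Arbitrary Methods

We now allow line searches, bundles, adaptive choices of labels and any other computation. An $\varepsilon$-accurate method has *finite precision* if both of the following hold:

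- Its queries and requests are bounded in norm by some constant $Q$.
- Its guarantee persists when the reply rule may also perturb each query and each answer by at most $\delta$.

Neither $Q$ nor $\delta$ enters the conclusion.

**Theorem 2.8 (Sum rule, arbitrary methods).** *Suppose Assumption 2.2 holds and $\|z^*\|\le R$ on every instance. Let $\mathcal C_i$ have an $\varepsilon_i$-accurate finite-precision method with $N_i$ oracle calls. Fix $\mathcal E$, $\mathcal B$ and $\varepsilon>(\sum_i\varepsilon_i^2)^{1/2}$. Then there is a randomized algorithm that makes at most $N_i$ calls to $O_i$ for each $i$ and satisfies $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ on every problem.*

*If the given methods and oracles are deterministic, this holds for every $\varepsilon>\max_i\varepsilon_i$.*

This theorem concerns oracle calls only, and we do not bound the arithmetic cost. Its proof, in §C.4, rests on the following observation.

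Put a prior on the problem. By monotonicity of $\mathcal B$, the posterior covariances of the $u_i^*$ with $z^*$ sum to at most zero. Give the next oracle call to a term whose covariance is nonpositive. On a product of many independent problems, that term cannot distinguish the rest of (1) from a convex constraint. The constraint set is the convex hull of $z^*$ and the posterior means at that term's turns. Hence the first method to finish has solved the whole problem.

**Remark 2.9 (Tightness).** Suppose each $A_j$ carries a share $\mu_j$ of the total strong monotonicity $\mu$. Taking $A_j=\mu_jI$ for $j\ne i$ and $\mathcal B=N_C$ reduces (1) to a VI for term $i$ with modulus $\mu$. Every lower bound for that VI is thus a lower bound on the calls to $O_i$. With $\mu_i=\mu/m$, the upper bound is the cost of that term with modulus $\mu/m$. For fixed $m$ and complexities polynomial in $1/\mu$, this changes only a constant.

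### 2.5 Extension to Gap Functions

Without strong monotonicity, accuracy is measured against a comparator $y$. A *gap instance* has $z^*=y$, $u^*=0$, and a convex error function $e$ of at most quadratic growth with $e(y)=0$. Products average the error functions. The main example is

$$e(z)=F(z)-F(y)+\langle H(y),z-y\rangle, \tag{4}$$

with $F$ convex and $H$ monotone.

A linear method *has gap $\varepsilon$* if its output is a fixed convex combination of its replies and Definition 2.3 holds with the conclusion $\mathbb Ee(\hat z)\le\varepsilon$. We exclude the trivial classes in which every $e$ is identically zero.

**Theorem 2.10 (Sum rule, gap functions).** *Suppose Assumption 2.2 holds, and let $\mathcal C_i$ have a linear method with gap $\varepsilon_i$ and $N_i$ oracle calls. Let $J$ be proper, closed and convex. Then there are timed methods with the same oracle calls for which Algorithm 1, with $\mathcal B=\partial J$ and output $\hat z=\int_0^1Z(\tau)\,d\tau$, satisfies*

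$$\mathbb E\Big[\sum_ie_i(\hat z)+J(\hat z)-J(y)\Big]\le\sum_i\varepsilon_i \tag{5}$$

*for all instances with a common comparator $y\in\operatorname{dom}J$.*

The proof is in §C.5.

## 3 Implications for Specific Instances

In this section the operators are defined on all of $\mathcal E$, and $\varepsilon\le R/2$. The proofs in §C.6 and §C.7 give the timed methods explicitly.

### 3.1 Stochastic Separable Variational Inequalities

**Corollary 3.1.** *Let $F_i$ be convex and $L_i$-smooth, and let $H_i$ be monotone and $M_i$-Lipschitz. Suppose $\nabla F_i$ and $H_i$ have unbiased estimators whose variance bounds sum to $\sigma_i^2$, with $L_i+M_i+\sigma_i>0$. With $T_i$ samples of $\nabla F_i$ and $2T_i$ samples of $H_i$, Algorithm 1 attains (5) for the errors (4) and every $\|y\|\le R$, where*

$$\varepsilon_i=\frac{8L_iR^2}{T_i^2}+\frac{2M_iR^2}{T_i}+\frac{4\sigma_iR}{\sqrt{T_i}} .$$

*In particular, consider $\nabla\mathcal F+\mathcal H+\partial J$ as in §1, with $\|z^*\|\le R$. Restarting attains $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ with*

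$$\mathcal O\Big(\sqrt{\tfrac L\mu}\log\tfrac R\varepsilon+\tfrac{\sigma_{\mathcal F}^2}{\mu^2\varepsilon^2}\Big)\quad\text{and}\quad\mathcal O\Big(\big(1+\tfrac M\mu\big)\log\tfrac R\varepsilon+\tfrac{\sigma_{\mathcal H}^2}{\mu^2\varepsilon^2}\Big)$$

*samples of $\nabla\mathcal F$ and $\mathcal H$, respectively.*

AG-EG charges the sum of these two budgets to both oracles. For $m$ deterministic terms, the separated bound of Kovalev and Borodich [2024, Corollary 1] has a factor $6^m$, which Corollary 3.1 replaces by an absolute constant.

### 3.2 Finite Sums

**Corollary 3.2.** *Let $A_i(z)=\mu_iz+\frac1{n_i}\sum_jA_{ij}(z)$ with $\mu_i>0$, and let $\|z^*\|\le R$. Suppose each term is of one of the two types below. Then Algorithm 1 attains $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ with the following expected numbers of component evaluations.*

(a) *If each $A_{ij}$ is the gradient of a convex $L_i$-smooth function, term $i$ uses*
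$$\mathcal O\big((n_i+\sqrt{n_iL_i/\mu_i})\log((1+L_i/\mu_i)R/\varepsilon)\big).$$

(b) *If $\sum_jA_{ij}$ is monotone and $\frac1{n_i}\sum_j\|A_{ij}(z)-A_{ij}(z')\|^2\le M_i^2\|z-z'\|^2$, term $i$ uses*
$$\mathcal O\big((n_i+\sqrt{n_i}M_i/\mu_i)\log(R/\varepsilon)\big).$$

Consider an $L_h$-smooth function plus an average of $n$ functions that are $L_g$-smooth. Ivanova et al. [2020, Corollary 3] separate the two counts when $nL_h\le L_g$. Corollary 3.2 needs no such condition. For example, let $L_g/\mu=n$ and $L_h/\mu=\sqrt n$. Up to logarithms, our counts are $n^{1/4}$ and $n$. Their general bound needs $n^{5/4}$ component gradients to achieve the same first count.

## 4 Conclusions

For classes closed under products, solving each term under convex constraints is enough to solve the sum with the same oracle budgets. Any improvement for one class that meets our robustness conditions carries over to every sum containing that class.

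Three questions remain open:

- Can the algorithm of Theorem 2.8 be made efficient?
- For randomized methods, does a guarantee for sets fixed before the run suffice?
- What replaces Assumption 2.2 for higher-order smoothness or bounded dimension, which products do not preserve?

## References

- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- J. Bok and J. Altschuler. Optimized methods for composite optimization: A reduction perspective. Preprint, 2025.
- S. Boyd, T. Parshakova, E. Ryu and J. Suh. Optimization algorithm design via electric circuits. *NeurIPS*, 2024.
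- Y. Chen, G. Lan and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.*, 2014.
- B. Grimmer. On optimal universal first-order methods for minimizing heterogeneous sums. arXiv:2208.08549, 2022.
- B. Grimmer, S. Jo and C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.
- A. Ivanova, E. Vorontsova, D. Pasechnyuk, A. Gasnikov, P. Dvurechensky, D. Dvinskikh and A. Tyurin. Oracle complexity separation in convex optimization. arXiv:2002.02706, 2020.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.
- D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
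- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.
- G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
- Z. Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. Preprint, 2021.
- A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Syst. Estim. Control*, 1993.
- A. Taylor, J. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.
- P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
- M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
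- J. C. Willems. Dissipative dynamical systems, Part I. *Arch. Ration. Mech. Anal.*, 1972.
- H. Yuan, C. J. Li, G. Gidel, M. I. Jordan, Q. Gu and S. S. Du. Optimal extragradient-based algorithms for stochastic variational inequalities with separable structure. *NeurIPS*, 2023.

## A Examples

**Classes closed under products.** Averaging the defining inequalities over the blocks shows that products preserve the following properties, and hence any combination of them:

- strong monotonicity, Lipschitz continuity, cocoercivity and boundedness of $A$;
- being the gradient or subdifferential of a convex function, the product potential being $\frac1n\sum_jF_j$;
- Hölder continuity with exponent at most one, by Jensen's inequality;
- the bounds $\|z^*\|\le R$ and $\|u^*\|\le U$;
- unbiased noise with variance at most $\sigma^2+b^2\|x-z^*\|^2$;
- bounded absolute or relative oracle error.

Function values, resolvents and components of a finite sum are all admissible oracle answers.

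**Closure cannot be dropped.** On $\mathbb R$, let $A(z)=k(z-a)$ with $|a|\le1$ and unknown $k\ge1$, and let the oracle return $a$. One call followed by the request $x_1=a$ solves the constrained problem, because

$$|z_1-z^*|^2=-g_{1*}-g_{*1}/k\le2\delta .$$

The sum of two such terms with $a_1=-1$ and $a_2=1$ has solution $(k_2-k_1)/(k_1+k_2)$. No number of calls reveals anything about it.

**Constraints cannot be dropped.** Close the preceding class under products. One call still solves the unconstrained problem for a single term, and the sum remains unsolvable.

## B Related Work

**Sums with a joint count.** Chen et al. [2017] and Yuan et al. [2023] obtain optimal iteration counts for a gradient plus a monotone operator. Grimmer [2022] treats sums of Hölder-smooth functions. These methods query every term in every iteration.

**Sliding.** Separate counts were obtained for smooth plus nonsmooth functions by Lan [2016], for two smooth functions by Lan and Ouyang [2016] and Kovalev et al. [2022], and for VIs by Lan and Ouyang [2021]. The closest general frameworks are those of Ivanova et al. [2020] and Kovalev and Borodich [2024]. The former accepts any inner solver with a prescribed accelerated rate. The latter handles any number of deterministic smooth terms. Both use nested loops and specific smoothness assumptions. We know of no earlier result for unspecified classes and methods, or one that preserves the given budgets exactly.

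**Techniques.** Our proofs borrow four ideas.

- Multiplier certificates come from performance estimation [Drori and Teboulle, 2014; Taylor et al., 2017]. Our proof that they exist follows the convexity argument behind the lossless S-procedure [Megretski and Treil, 1993].
- Grimmer et al. [2026] use triangular factorizations of multiplier matrices for smooth minimization. Bok and Altschuler [2025] use certificates to extend optimized methods to proximal terms.
- Adding work inequalities across connected systems is the principle of dissipativity [Willems, 1972], which Boyd et al. [2024] apply to algorithm design.
- Hiding one input among independent copies is a standard direct-sum device [Bar-Yossef et al., 2004].

## C Proofs of Main Results

### C.1 Auxiliary Lemmas

The following lemmas are proved in Appendix D.

**Lemma C.1 (Continuation).** *Suppose the replies so far are $\delta$-consistent. They remain so if the next request is answered by its projection onto the convex hull of $z^*$ and the earlier replies.*

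**Lemma C.2 (Certificate).** *Under Assumption 2.2, an $\varepsilon$-accurate linear method has constants $\lambda_{ts}\ge0$ such that, on every instance and for every square-integrable reply rule,*

$$\mathbb E\Big[\|\hat z-z^*\|^2+\sum_{t\ne s}\lambda_{ts}g_{ts}\Big]\le\varepsilon^2. \tag{6}$$

*For a method with gap $\varepsilon$, the same holds with $e(\hat z)$ and $\varepsilon$ in place of $\|\hat z-z^*\|^2$ and $\varepsilon^2$.*

**Lemma C.3 (Elimination).** *Given $\lambda_{ts}\ge0$, there are nonnegative numbers $a_t,\beta_t,\gamma_t$ and $b_{ts},c_{ts}$ for $1\le s<t\le K$ such that, identically in all the vectors $v_t,z_t$, including $v_*,z_*$,*

$$\sum_{t\ne s}\lambda_{ts}g_{ts}=\sum_{t=1}^K\langle p_t-\beta_tv_*,\,q_t-\gamma_tz_*\rangle, \tag{7}$$

*where*

$$p_t=a_tv_t-\sum_{s<t}b_{ts}v_s,\qquad q_t=z_t-\sum_{s<t}c_{ts}z_s .$$

*Moreover $\gamma_t+\sum_{s<t}c_{ts}=1$, and $\gamma_t=0$ whenever $a_t=0$ and $t\ge2$.*

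### C.2 Proof of Proposition 2.5

Fix a step of method $i$. The function $Z\mapsto\langle\kappa^i(w^i-Z)+u_i^*,Z-z^*\rangle$ is concave, and the reply is the average of $Z(\tau)$ over the step. Jensen's inequality gives

$$W_i\ge\int_0^1\big\langle\kappa^i(\tau)(w^i(\tau)-Z(\tau))+u_i^*,\,Z(\tau)-z^*\big\rangle\,d\tau. \tag{8}$$

By construction, $\sum_i\kappa^i(w^i-Z)\in\mathcal B(Z)$ at every time. Also $-\sum_iu_i^*\in\mathcal B(z^*)$. Summing (8) and using monotonicity gives $\sum_iW_i\ge0$.

The replies to method $i$ do not depend on its future seeds or coins. They are square-integrable by induction, since resolvents are Lipschitz. Hence (3) applies to every method, and

$$\sum_i\omega_i\,\mathbb E\|\hat z_i-z^*\|^2\le\sum_i\omega_i\varepsilon_i^2 .$$

Convexity of the squared norm finishes the proof. ∎

### C.3 Proof of Theorem 2.6

Apply Lemmas C.2 and C.3 to one of the methods. We answer its $t$-th request according to the first applicable case below.

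1. **$\gamma_t=0$.** Reply $z_t=\sum_{s<t}c_{ts}z_s$. Then $q_t=0$, so term $t$ of (7) vanishes.

2. **$a_t=0$.** Then $t=1$, and the term equals $\beta_1\langle u^*,z_1-z^*\rangle$. Test (6) with any constant $z_1$, followed by the replies that make $q_s=\gamma_sz^*$ for $s\ge2$. This gives $\beta_1\langle u^*,z_1-z^*\rangle\le\varepsilon^2$ for all $z_1$. So $\beta_1u^*=0$ on every instance, and the term vanishes identically. Reply $z_1=0$.

3. **$\beta_t=0$.** Reply $z_t=x_t-a_t^{-1}\sum_{s<t}b_{ts}v_s$. Then $p_t=0$, and the term vanishes.

4. **$a_t,\beta_t,\gamma_t>0$.** Call the request *active*, and post
$$\kappa_t=\frac{a_t\gamma_t}{\beta_t},\qquad w_t=\frac1{\gamma_t}\Big(x_t-\sum_{s<t}c_{ts}z_s-\frac1{a_t}\sum_{s<t}b_{ts}v_s\Big).$$
On receiving $Z_t$, reply $z_t=\gamma_tZ_t+\sum_{s<t}c_{ts}z_s$. Then $q_t=\gamma_tZ_t$ and $p_t=\beta_t\kappa_t(w_t-Z_t)$. The term therefore equals
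$$\beta_t\gamma_t\langle\kappa_t(w_t-Z_t)+u^*,Z_t-z^*\rangle .$$

None of these replies uses the hidden vectors.

If some method has no active request, (6) shows that its output is already within $\varepsilon_i$ of $z^*$ in mean square, and we return that output. Otherwise, for each method let $T$ be the sum of $\beta_t\gamma_t$ over its active requests, and put $d_t=\beta_t\gamma_t/T$. Then (6) becomes (3) with $\omega=1/T$, and Proposition 2.5 applies. The oracle calls are those of the original methods, and Algorithm 1 evaluates $S\le\sum_iK_i$ resolvents. ∎

### C.4 Proof of Theorem 2.8

Let $\delta$ and $Q$ be valid for all $m$ methods, and put $N=\sum_iN_i$. Let $\bar\varepsilon^2=\sum_i\varepsilon_i^2$, or $\max_i\varepsilon_i^2$ in the deterministic case. Choose $\rho>0$ with

$$\bar\varepsilon^2+4R^2N\rho<\varepsilon^2 .$$

Fix lattices in the query and answer spaces so that rounding moves a point by at most $\delta$.

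**Step 1. Reduction to finite priors.** A *strategy* maps each history of queries and rounded answers to an action that respects the budgets $N_i$. An action is either a lattice query of norm at most $Q/\sqrt\rho+\delta$, or an output in the ball of radius $R$.

There are countably many histories and finitely many queries. The strategies therefore form a compact metrizable space under pointwise convergence.

The risk $\mathbb E\|\hat z-z^*\|^2$ on a given problem is continuous on this space. Indeed, for fixed seeds, a convergent sequence of strategies eventually makes the same queries as its limit, and the outputs converge. Bounded convergence then applies.

It suffices to find, for each finitely supported prior on problems, a strategy with average risk at most $\varepsilon^2$. Given this, the minimax theorem yields, for each finite set of problems, a mixed strategy with risk at most $\varepsilon^2$ on all of them. Such mixed strategies form a closed subset of a weakly compact space. The finite intersection property then gives one that works for all problems.

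**Step 2. A simulation on the product.** Fix a finitely supported prior, and draw $n$ independent problems from it. For each $i$, the product of their $i$-th instances belongs to $\mathcal C_i$. Denote its hidden vectors by $Z^*$ and $U_i^*$.

A referee runs the $m$ methods on these products. It serves an oracle call by rounding each block of the query, calling that block's oracle, and rounding each block's answer. In the product norm these perturbations are at most $\delta$.

Let $\mathcal G_k$ be the referee's history at the start of round $k$. It consists of the rounded queries, the rounded answers and the coins used so far. The likelihood of a history factorizes over the blocks, so the $n$ problems are conditionally independent given $\mathcal G_k$. The referee computes

$$Y_k=\mathbb E[Z^*\mid\mathcal G_k],\qquad\Phi_{ik}=\mathbb E[\langle U_i^*,Y_k-Z^*\rangle\mid\mathcal G_k].$$

Let $(Z',U_1',\dots,U_m')$ be a conditionally independent copy of the hidden vectors. Monotonicity of $\mathcal B$ in every block gives

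$$\sum_i\Phi_{ik}=\tfrac12\,\mathbb E\Big[\Big\langle-\sum_iU_i^*+\sum_iU_i',\ Z^*-Z'\Big\rangle\Bigm|\mathcal G_k\Big]\ge0 .$$

Round $k$ proceeds as follows.

1. The referee picks the least $i=i_k$ with $\Phi_{ik}\ge0$, and adds $Y_k$ to a list $\Lambda_i$ that is initially empty.
2. It resumes method $i$, answering each request by projection onto $\operatorname{conv}\Lambda_i$.
3. If the method calls its oracle, the referee serves the call and the round ends. If the method outputs a point $\hat Z$, the simulation ends.

There are at most $N+1$ rounds, and oracle $i$ is called at most $N_i$ times.

**Step 3. The replies are consistent with high probability.** Put $Y_\infty=Z^*$. Let $\Omega$ be the event that both of the following hold:

- (i) $\langle U_{i_k}^*,Y_k-Z^*\rangle\ge-\delta$ in every round $k$;
- (ii) $\langle v_t,Y_l-Y_k\rangle\le\delta$ for every request $t$ made in a round $k$, and for every later round $l$ as well as $l=\infty$.

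On $\Omega$, the replies to each method $i$ are $\delta$-consistent. To see this, take a request $t$ of that method in round $k$.

- If $Y_l\in\Lambda_i$ and $l\le k$, the projection inequality gives $\langle v_t,z_t-Y_l\rangle\ge0$.
- If $l>k$, including $l=\infty$, then (ii) gives
$$\langle v_t,z_t-Y_l\rangle=\langle v_t,z_t-Y_k\rangle-\langle v_t,Y_l-Y_k\rangle\ge-\delta .$$

Every reply $z_s$ is a convex combination of the final list $\Lambda_i$. Hence $g_{ts}\ge-\delta$ and $g_{t*}\ge-\delta$. For the same reason, (i) gives $g_{*s}=\langle U_i^*,z_s-Z^*\rangle\ge-\delta$.

We now bound $\mathbb P(\Omega^c)$. Let $U$ bound all $\|u_i^*\|$ on the support of the prior. Given $\mathcal G_k$, the quantity in (i) is an average of $n$ independent terms bounded by $2RU$. Its conditional mean is nonnegative and its conditional variance is at most $4R^2U^2/n$.

For (ii), condition on the history at the time of request $t$. This determines $v_t$, and $\|v_t\|\le Q+R$. The posterior has not changed since the round began, because no oracle call has been served. The blocks of $Z^*-Y_k$ are thus independent, centered and bounded by $2R$, so

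$$\mathbb E\langle v_t,Z^*-Y_k\rangle^2\le4R^2(Q+R)^2/n .$$

For finite $l>k$, the quantity in (ii) is the conditional expectation of $\langle v_t,Z^*-Y_k\rangle$ given $\mathcal G_l$. Its second moment obeys the same bound.

The number of inequalities in (i) and (ii) is bounded independently of $n$. Chebyshev's inequality gives $\mathbb P(\Omega^c)=\mathcal O(1/n)$.

**Step 4. The error of the simulation.** Condition on the $n$ problems and fix $i$. Define a reply rule for method $i$ that follows the referee until the simulation ends or a reply would violate $\delta$-consistency. From then on it uses Lemma C.1. The seeds and coins of the other methods serve as the rule's own randomness.

This rule is always $\delta$-consistent, and it agrees with the referee on $\Omega$. The accuracy of method $i$ gives

$$\mathbb E\big[\|\hat Z-Z^*\|^2\,\mathbf 1\{\Omega\text{ holds and method }i\text{ ends the simulation}\}\big]\le\varepsilon_i^2 .$$

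Summing over $i$ yields $\mathbb E[\|\hat Z-Z^*\|^2\mathbf 1_\Omega]\le\sum_i\varepsilon_i^2$.

For deterministic methods and oracles, the guarantee holds for each individual consistent run, since a deterministic rule can reproduce that run. Then $\|\hat Z-Z^*\|\le\max_i\varepsilon_i$ on $\Omega$. In both cases,

$$\mathbb E[\|\hat Z-Z^*\|^2\mathbf 1_\Omega]\le\bar\varepsilon^2 .$$

**Step 5. Embedding the real problem.** Given one problem drawn from the prior, place it in a uniformly random block $j$ and sample the other $n-1$ blocks privately. Run the simulation, using the real oracles only for block $j$. Return the projection of $\hat Z_j$ onto the ball of radius $R$. If block $j$ of some query has norm above $Q/\sqrt\rho$, stop instead and return $0$.

The full simulation has the law analyzed above and is independent of $j$. In any query, at most a fraction $\rho$ of the blocks exceed $Q/\sqrt\rho$. An early stop therefore has probability at most $N\rho$, and the average risk is at most

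$$\bar\varepsilon^2+4R^2\big(N\rho+\mathbb P(\Omega^c)\big).$$

This is below $\varepsilon^2$ for large $n$. The procedure is a mixture of strategies, so some strategy does at least as well. Step 1 completes the proof. ∎

### C.5 Proof of Theorem 2.10

Consider one method, with output $\hat z=\sum_s\theta_sz_s$. Since $v_*=0$, all $g_{*s}$ vanish. We may therefore take $\lambda_{*s}=\theta_s$ in the certificate of Lemma C.2. Comparing the coefficients of $v_*$ in the formal identity (7) gives

$$\hat z=\sum_t\beta_tq_t,\qquad\sum_t\beta_t\gamma_t=1. \tag{9}$$

Use the four cases of §C.3. In Case 2, the test replies make every term of (7) vanish, and (9) gives $\hat z=y+\beta_1(z_1-y)$. Thus $e(y+\beta_1(z_1-y))\le\varepsilon$ for all $z_1$. A nonconstant convex function is unbounded above, so $\beta_1=0$.

Every inactive request now has $\beta_tq_t=0$ and $\beta_t\gamma_t=0$. By (9), the durations $d_t=\beta_t\gamma_t$ sum to one and $\hat z=\sum_td_tZ_t$. The certificate becomes

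$$\mathbb E\Big[W+e\Big(\sum_td_tZ_t\Big)\Big]\le\varepsilon. \tag{10}$$

Now run Algorithm 1 on any timed methods satisfying (10). For each of them, $\sum_td_tZ_t=\int_0^1Z=\hat z$. Since $\sum_i\kappa^i(w^i-Z)\in\partial J(Z)$, inequality (8) and Jensen's inequality give

$$\sum_iW_i\ge\int_0^1\big(J(Z(\tau))-J(y)\big)\,d\tau\ge J(\hat z)-J(y).$$

Summing (10) over $i$ proves (5). ∎

### C.6 Proof of Corollary 3.1

**Step 1. The timed method.** Drop the index $i$. We use AG-EG with its second projection replaced by the correction of Tseng [2000]. Put

$$\alpha_t=\tfrac2{t+1},\quad d_t=\tfrac{2t}{T(T+1)},\quad s_t=\sum_{k\le t}d_k,\quad c=\tfrac{16L}{T^2}+\tfrac{4M}T+\tfrac{4\sigma}{R\sqrt T},\quad\kappa_t=\tfrac c{d_t}.$$

Start from $x_0=\bar Z_0=0$. Step $t$ is as follows.

1. Let $z^{\rm md}=(1-\alpha_t)\bar Z_{t-1}+\alpha_tx_{t-1}$. Sample estimates $f_t$ of $\nabla F(z^{\rm md})$ and $h_t$ of $H(x_{t-1})$.
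2. Post $w_t=x_{t-1}-(f_t+h_t)/\kappa_t$ and receive $Z_t$.
3. Sample an estimate $h_t'$ of $H(Z_t)$. Set $x_t=Z_t-(h_t'-h_t)/\kappa_t$ and $\bar Z_t=(1-\alpha_t)\bar Z_{t-1}+\alpha_tZ_t$.

**Step 2. The certificate.** Let $\Delta_t=Z_t-x_{t-1}$. Since $\kappa_t(w_t-Z_t)=\kappa_t(x_{t-1}-x_t)-f_t-h_t'$, term $t$ of the work equals

$$\tfrac c2\big(\|x_{t-1}-y\|^2-\|x_t-y\|^2+\|x_t-Z_t\|^2-\|\Delta_t\|^2\big)-d_t\langle f_t+h_t',Z_t-y\rangle .$$

We have $\bar Z_t-z^{\rm md}=\alpha_t\Delta_t$ and $s_t\alpha_t=d_t$. Bound $F(\bar Z_t)$ by smoothness at $z^{\rm md}$, then use convexity of $F$ and monotonicity of $H$. As in Yuan et al. [2023, Lemma D.4], this gives

$$s_te(\bar Z_t)-s_{t-1}e(\bar Z_{t-1})\le d_t\langle\nabla F(z^{\rm md})+H(Z_t),Z_t-y\rangle+\tfrac12Ld_t\alpha_t\|\Delta_t\|^2 .$$

The noise in $h_t'$ is centered given $Z_t$, and the noise in $f_t$ is centered given the state before step $t$. Young's inequality gives

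$$d_t\,\mathbb E\langle\nabla F(z^{\rm md})-f_t,Z_t-y\rangle\le\tfrac c8\mathbb E\|\Delta_t\|^2+\tfrac{2d_t^2\sigma_F^2}c,$$

$$\tfrac c2\,\mathbb E\|x_t-Z_t\|^2\le\tfrac{d_t^2}{2c}\big(2M^2\mathbb E\|\Delta_t\|^2+3\sigma_H^2\big).$$

Because $d_t\le2/T$ and $d_t\alpha_t\le4/T^2$, the total coefficient of $\mathbb E\|\Delta_t\|^2$ is at most $c(\frac18+\frac18+\frac14-\frac12)=0$. Summing over $t$ yields

$$\mathbb E[W+e(\bar Z_T)]\le\tfrac c2\|y\|^2+\tfrac{8\sigma^2}{cT}. \tag{11}$$

For $\|y\|\le R$, this is (10) with the stated $\varepsilon_i$. The last paragraph of §C.5 gives (5).

**Step 3. Restarting.** Take the two terms $\nabla\mathcal F$ and $\mathcal H$, and let $y=z^*$. By strong convexity and (1), the left side of (5) is at least $\frac\mu2\mathbb E\|\hat z-z^*\|^2$.

The bound (11) is affine in $\|y\|^2$. It therefore also applies to a random starting point whose mean-square distance to $z^*$ is at most $R_s^2$. An epoch with

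$$T_1\asymp\sqrt{L/\mu}+\sigma_{\mathcal F}^2/(\mu R_s)^2,\qquad T_2\asymp1+M/\mu+\sigma_{\mathcal H}^2/(\mu R_s)^2$$

halves $R_s$. Summing over $R_s=2^{-s}R>\varepsilon$ gives the stated counts. ∎

### C.7 Proof of Corollary 3.2

Drop the index $i$. We specify a step by its affine function $V(Z)=\kappa(w-Z)$, and write $\chi=\langle V(Z)+u^*,Z-z^*\rangle$. Each method keeps a point $x$ and a snapshot $\tilde x$, both initially $0$. Primes denote their values after the step.

Suppose a potential $\Psi$ satisfies

$$\mathbb E\chi\le\Psi-(1+r)\Psi',\qquad\Psi\ge c_0\mathbb E\|x-z^*\|^2,\qquad\Psi_0\le c_1R^2. \tag{12}$$

Take $K$ steps with $d_t\propto(1+r)^{t-1}$ and output $x$. Telescoping gives (3) with $\varepsilon^2=(c_1/c_0)(1+r)^{-K}R^2$. Both methods below use $\mathcal O(n+K)$ evaluations in expectation. By Proposition 2.5, it remains to establish (12).

**Type (a).** We use loopless accelerated variance reduction, following Allen-Zhu [2017] and Li [2021]. Write $A=\mu I+\nabla F$ with $F=\frac1n\sum_jf_j$. Put

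$$\theta=\min\{1/2,\sqrt{n\mu/L}\},\qquad k=3n\mu/\theta\ge3L\theta .$$

Let $z^{\rm md}=\theta x+(1-\theta)\tilde x$. Draw $j$ uniformly, and set

$$G=\nabla F(\tilde x)+\nabla f_j(z^{\rm md})-\nabla f_j(\tilde x),\qquad V(Z)=-G-\mu Z-k(Z-x).$$

After the reply, set $x'=Z$. With probability $1/n$, replace $\tilde x$ by $x^+=\theta Z+(1-\theta)\tilde x$.

Define

$$D(z)=F(z)-F(z^*)-\langle\nabla F(z^*),z-z^*\rangle,\qquad b=F(\tilde x)-F(z^{\rm md})-\langle\nabla F(z^{\rm md}),\tilde x-z^{\rm md}\rangle .$$

Smoothness and convexity at $z^{\rm md}$ give

$$D(x^+)\le(1-\theta)(D(\tilde x)-b)+\theta\langle\nabla D(z^{\rm md}),Z-z^*\rangle+\tfrac{L\theta^2}2\|Z-x\|^2 .$$

The estimator $G$ is unbiased for $\nabla F(z^{\rm md})$, and its conditional variance is at most $2Lb$ because each $f_j$ is convex and $L$-smooth. Hence

$$\theta\,\mathbb E\langle\nabla F(z^{\rm md})-G,Z-z^*\rangle\le\mathbb E[b/2+L\theta^2\|Z-x\|^2].$$

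Combining these inequalities and using $\theta\le1/2$, we obtain

$$\mathbb E\big[\langle G-\nabla F(z^*),Z-z^*\rangle+\tfrac k2\|Z-x\|^2\big]\ge\tfrac1\theta\mathbb E[D(x^+)-(1-\theta)D(\tilde x)].$$

The right side equals $\mathbb E[\frac n\theta D(\tilde x')-(\frac n\theta-1)D(\tilde x)]$. Expanding $\chi$ now gives

$$\mathbb E\chi\le\mathbb E\big[\tfrac k2\|x-z^*\|^2+(\tfrac n\theta-1)D(\tilde x)\big]-\mathbb E\big[(\tfrac k2+\mu)\|x'-z^*\|^2+\tfrac n\theta D(\tilde x')\big].$$

Let $\Psi$ be the first expectation on the right. Then (12) holds with $r=2\mu/k=2\theta/(3n)$ and $c_1/c_0=1+L/(3\mu)$.

**Type (b).** We adapt the method of Alacaoglu and Malitsky [2022]. Write $A=\mu I+H$ with $H=\frac1n\sum_jH_j$. Put

$$p=\tfrac1{2n},\qquad k=2\sqrt nM+2n\mu,\qquad\nu=\mu/k\le p .$$

Let $\bar x=(1-p)x+p\tilde x$ and $V(Z)=-H(\tilde x)-\mu Z-k(Z-\bar x)$. After the reply, draw $j$ uniformly and set $x'=Z-(H_j(Z)-H_j(\tilde x))/k$. With probability $p$, replace $\tilde x$ by $x'$.

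Unbiasedness and monotonicity of $H$ give

$$\tfrac2k\mathbb E\chi\le\mathbb E\big[\|\bar x-z^*\|^2-\|\bar x-Z\|^2-\|x'-z^*\|^2+\|x'-Z\|^2-2\nu\|Z-z^*\|^2\big].$$

We bound the right side using three facts:

- The first difference is affine in $\bar x$, so it is at most $(1-p)\|x-z^*\|^2+p\|\tilde x-z^*\|^2-p\|\tilde x-Z\|^2$.
- The mean-square Lipschitz condition gives $2\mathbb E\|x'-Z\|^2\le p\,\mathbb E\|\tilde x-Z\|^2$.
- Since $\nu\le1/2$, we have $\nu\|x'-z^*\|^2\le2\nu\|Z-z^*\|^2+\|x'-Z\|^2$.

With $X=\mathbb E\|x-z^*\|^2$ and $Y=\mathbb E\|\tilde x-z^*\|^2$, it follows that

$$\tfrac2k\mathbb E\chi\le(1-p)X+pY-(1+\nu)X',\qquad Y'=(1-p)Y+pX' .$$

Take $r=\nu/4$, $c=p/(p-r)\le2$, and $\Psi=\frac k2((1-p)X+cY)$. Then

$$c\,(1-(1+r)(1-p))\ge p,\qquad(1+r)(1+(c-1)p)\le(1+r)(1+2r)\le1+\nu .$$

These two inequalities give (12) with $c_1/c_0=6$ and $1/r=8(n+\sqrt nM/\mu)$. ∎

## D Proofs of Auxiliary Lemmas

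### D.1 Proof of Lemma C.1

For the new index $t$, the projection inequality gives $g_{ts}\ge0$ for every earlier index $s$, including $*$. For an earlier $s$, the affine function $z\mapsto\langle v_s,z_s-z\rangle$ is at least $-\delta$ at all generators of the convex hull. It is therefore at least $-\delta$ at $z_t$. ∎

### D.2 Proof of Lemma C.2

Let $\mathcal S$ be the set of vectors $\big(\mathbb E\|\hat z-z^*\|^2,(\mathbb Eg_{ts})_{t\ne s}\big)$, taken over all instances and all square-integrable reply rules. We claim that $\operatorname{conv}\mathcal S$ misses the open set

$$\mathcal U=(\varepsilon^2,\infty)\times(-\delta,\infty)^{K(K+1)} .$$

Suppose it does not. Since $\mathcal U$ is open, some convex combination with rational weights lies in $\mathcal U$. Write it as the plain average over a finite list of pairs of instances and rules. Repeat the list $n$ times, form the product instance, and apply the rules independently in their blocks.

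A linear method acts block by block. Its squared error and every $g_{ts}$ are therefore averages of $n$ independent, identically distributed, integrable variables, one for each repetition of the list. By the law of large numbers, they converge in probability to the chosen point of $\mathcal U$.

Modify the rule so that it switches to Lemma C.1 just before its first violation of $\delta$-consistency. The modified rule is $\delta$-consistent, and it agrees with the original with probability tending to one. Since the squared error is nonnegative, its expectation exceeds $\varepsilon^2$ for large $n$. This contradicts accuracy and proves the claim.

Separating the two convex sets gives a nonzero vector $(\lambda_0,\lambda)\ge0$ such that

$$\lambda_0\,\mathbb E\|\hat z-z^*\|^2+\sum_{t\ne s}\lambda_{ts}\mathbb Eg_{ts}\le\lambda_0\varepsilon^2-\delta\sum_{t\ne s}\lambda_{ts}$$

on $\mathcal S$. The rule $z_t\equiv z^*$ makes every $g_{ts}$ zero, which excludes $\lambda_0=0$. Dividing by $\lambda_0$ proves (6).

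For gap functions, only the use of nonnegativity needs replacing. On the product, $e(z)\ge-c\|z-y\|$, where $c$ bounds the norms of chosen subgradients at the comparators of the finitely many listed instances. The modified output lies in the convex hull of $y$ and the original replies, so its second moment is bounded uniformly in $n$. By the Cauchy–Schwarz inequality, the event on which the rule switches contributes at least $-o(1)$ to $\mathbb Ee(\hat z)$. The rest of the argument is unchanged. ∎

### D.3 Proof of Lemma C.3

We use induction on $K$, the case $K=0$ being empty. Let $s$ range over $\{*,1,\dots,K-1\}$, and put $a_K=\sum_s\lambda_{Ks}$. Define $\bar z$ as follows:

- if $a_K>0$, let $\bar z=a_K^{-1}\sum_s\lambda_{Ks}z_s$;
- if $a_K=0$ and $K\ge2$, let $\bar z=z_{K-1}$;
- if $a_K=0$ and $K=1$, let $\bar z=z_*$.

In each case $\bar z$ is a convex combination $\gamma_Kz_*+\sum_{1\le s<K}c_{Ks}z_s$. The terms involving the index $K$ satisfy

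$$\sum_s(\lambda_{Ks}g_{Ks}+\lambda_{sK}g_{sK})=\Big\langle a_Kv_K-\sum_s\lambda_{sK}v_s,\ z_K-\bar z\Big\rangle+\sum_s\lambda_{sK}\langle v_s,z_s-\bar z\rangle .$$

The inner product is term $K$ of (7), with $b_{Ks}=\lambda_{sK}$ and $\beta_K=\lambda_{*K}$. The last sum is a nonnegative combination of the $g_{ss'}$ with $s,s'\ne K$. Add its coefficients to the remaining multipliers and apply the induction hypothesis. ∎

### D.4 Proof of Proposition 2.7

Given a $\delta$-consistent run, let $C=\operatorname{conv}\{z^*,z_1,\dots,z_K\}$. Consistency extends by convexity to $\langle v_t,z_t-z\rangle\ge-\delta$ for all $z\in C$.

For $t\ne *$, take $z=P_Cx_t$ and add the projection inequality. This gives $\|z_t-P_Cx_t\|^2\le\delta$. For $t=*$, take $z=z_C$ and add the VI satisfied by $z_C$. This gives $\mu\|z^*-z_C\|^2\le\delta$.

The method performs finitely many operations, each Lipschitz with a constant independent of the instance. Its output therefore differs by $\mathcal O(\sqrt\delta)$ from that of the exact run on $C$. Hence $\|\hat z-z^*\|\le\rho R+\mathcal O(\sqrt\delta)$ uniformly over the instances, and it suffices to take $\delta$ small. ∎
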